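# On the p-median polytope and the intersection property of order k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou, Barahona, and Correa proved that fixing the number of open facilities never creates a fractional extreme point in the prize-collecting facility location polytope exactly when the underlying bipartite graph has no fork. For such graphs they gave linear systems for that polytope and for the $p$-median polytope. We make their theorem the first level of a hierarchy containing all bipartite graphs. The largest denominator that is created equals the largest imbalance $\kappa$ of certain subtrees, and $\kappa=1$ means that there is no fork. If $\kappa\le k$, then $O(k^4)$ rounds of lift-and-project applied to their system give the facility location polytope. Moreover, the cone of the $p$-median polytope at each extreme point is generated by $n^{O(k^2)}$ explicit faces of their relaxation, where $n$ is the number of nodes. For fixed $k$ this yields polynomial time optimization and separation. For the $p$-median polytopes of an arbitrary bipartite graph, we show that the number of lift-and-project rounds needed is within constant factors of the maximum number of disjoint forks.

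**Key words.** facility location, $p$-median, intersection property, lift-and-project

**AMS subject classifications.** 90C27, 90C57

## 1. Introduction

In the *uncapacitated facility location problem* (UFLP) one opens facilities and assigns every customer to one of them. In the *$p$-median problem* ($p$MP) exactly $p$ facilities must be opened. We work mainly with the prize-collecting versions UFLP′ and $p$MP′, where a customer may remain unassigned.

The input is a bipartite graph $G=(U\cup V,A)$ with $n$ nodes, whose arcs go from the *customers* $U$ to the *locations* $V\ne\emptyset$. Arcs and locations carry arbitrary rational weights $c$ and $f$. The problem UFLP′ is

$$\max\ cx+fy \tag{1}$$
$$\sum_{v:(u,v)\in A}x(u,v)\le 1\quad \forall u\in U, \tag{2}$$
$$0\le x(u,v)\le y(v)\quad \forall (u,v)\in A, \tag{3}$$
$$0\le y(v)\le 1\quad \forall v\in V, \tag{4}$$
$$x,\ y \text{ integer}. \tag{5}$$

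For $p$MP′ one also imposes

$$y(V)=p. \tag{6}$$

The convex hulls of the feasible vectors are $UFLP'(G)$ and $pMP'(G)$. The polytopes of UFLP and $p$MP are the faces on which (2) is tight.

Cho, Johnson, Padberg, and Rao [9] introduced the valid inequalities

$$x(F)-y(V(F))\le\left\lfloor |U(F)|/2\right\rfloor . \tag{7}$$

Here $F\subseteq A$, and $U(F)$ and $V(F)$ are the customers and locations met by $F$. Each location of $V(F)$ must meet exactly two arcs of $F$, and $|U(F)|\ge3$ must be odd. Let $R(G)$ be defined by (2)–(4) and (7). Let $R_p(G)$ and $Q_p(G)$ be the intersections of the hyperplane (6) with $R(G)$ and with $UFLP'(G)$, respectively.

A *fork* is a subgraph, not necessarily induced, formed by a location called its *center*, three customers adjacent to the center, and three further locations matched to these customers. Baïou, Barahona, and Correa [5] proved that $R_p(G)=pMP'(G)$ for all $p$ if and only if $G$ has no fork. The same condition characterizes the *intersection property*, namely that all the polytopes $Q_p(G)$ are integral.

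We extend this theorem to graphs with forks. The *denominator* of a rational vector $z$ is the least positive integer $q$ such that $qz$ is integral. Say that $UFLP'(G)$ has the *intersection property of order $k$* if, for every integer $p$, all extreme points of $Q_p(G)$ have denominator at most $k$. Order one is the intersection property, and order two is half-integrality.

A *location tree* is a subtree of $G$ in which every customer has degree exactly two. Its locations split into two classes, with the two neighbors of each customer in different classes. Its *imbalance* is the absolute difference of the sizes of the classes. Let $\kappa(G)$ be the largest imbalance of a location tree. We prove the following.

- The intersection property of order $k$ holds if and only if $\kappa(G)\le k$ (Theorem 12).
- If $\kappa(G)\le k$, then $UFLP'(G)$ is obtained from $R(G)$ by $O(k^4)$ rounds of the lift-and-project operator of section 3 (Theorem 8).
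- If $\kappa(G)\le k$, then the cone of $pMP'(G)$ at any extreme point is generated by explicit integral faces of $R_p(G)$. Each face is specified by at most $36k(k-1)$ nodes and their values (Theorem 15). This is our main result, and the quadratic order is best possible (Proposition 16).
- For fixed $k$, all four problems are solvable in polynomial time on graphs with $\kappa(G)\le k$, and so is separation over their polytopes (Theorem 18).

For $k=1$ no round is needed and the only face is $R_p(G)$ itself. We thus recover the results of [5], which we use as a tool.

For $k\ge2$ our description of $pMP'(G)$ is local: it has one family of faces for each extreme point. A bounded number of lift-and-project rounds cannot replace it. If $\nu$ is the maximum number of disjoint forks, the number of rounds needed to reach $pMP'(G)$ for all $p$ lies between $\lceil\nu/2\rceil$ and $7\nu$ (Theorem 17), and $\nu$ is unbounded already for $\kappa=2$.

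Graphs with small $\kappa$ can be far from having no fork. Take any graph $H$, regard its nodes as customers, and put a location on each edge. Then attach to each customer a new fork that has it as one of its three customers. A location tree in this graph has at most two nodes of degree three and none of larger degree, so $\kappa\le3$ by (8) below. The graph has a disjoint fork for each node of $H$, and its treewidth is at least that of $H$.

The intersection property goes back to Calvillo [8]. Facets of $p$-median polytopes are studied in [2], [13], and further cases where the linear relaxation or matching inequalities suffice appear in [3], [4], [23]. Aprile et al. [1] treat transposed network matrices with a few extra rows under a bound on subdeterminants. Their hypothesis also bounds the effect of an elementary move on the extra rows, but our matrices have unbounded subdeterminants already for $k=1$. Chudnovsky and Rzążewski [11] solve the stable set problem, without a cardinality equation, when a fixed subdivided claw and a fixed biclique are excluded. In contrast, every subdivided fork has $\kappa=2$. To our knowledge the results above are new for $k\ge2$.

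Several of our tools are borrowed. The decomposition of the difference of two solutions follows Chvátal's adjacency criterion [12], as in [8] and [5]. Bounding the number of parts by a zero-sum argument follows [19], [16], [1]. The alternation of node deletions and block decompositions in section 3 is that of block elimination distance [14] and of the excluded ladder theorems [18], [15]; we prove the version we need.

Section 2 collects the preliminary material. Section 3 describes $UFLP'(G)$. Section 4 deals with denominators and with $pMP'(G)$, and section 5 gives the algorithm.

## 2. Preliminaries

### 2.1. Some definitions and notations

Directions of arcs are ignored in paths and trees, and *disjoint* means node-disjoint. A *block* is a maximal connected subgraph without a cutnode. Isolated nodes are allowed.

Let $P(G)$ be defined by (2)–(4). Its integer points are called *solutions*. The *variables of a node* $w$ are $y(w)$ if $w$ is a location, and all $x(w,v)$ if $w$ is a customer. A point is *integral at $w$* if these variables are integers.

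The *restriction* of a point to an induced subgraph $G'$ keeps the coordinates of the arcs and locations of $G'$. Restriction maps $R(G)$ into $R(G')$.

### 2.2. Graphs with no fork

**Theorem 1** (see [5, Theorems 12, 23, and 25]). *If $G$ has no fork, then $R(G)=UFLP'(G)$, $R_p(G)=pMP'(G)$ for every $p$, and $p$MP′ can be solved in polynomial time.*

Isolated nodes are excluded in [5], but they cause no difficulty. An isolated customer has no variables. An isolated location can be given a private customer, which creates no fork, and the new arc variable can be set to zero.

**Lemma 2.** *Let $z=(x,y)\in P(G)$ be integral at all nodes of a set $X$. Suppose that its restriction to $G-X$ is a convex combination of solutions $z^i$ of $G-X$. Then $z$ is a convex combination of solutions of $G$, each of which agrees with $z$ on the variables of $X$ and restricts to some $z^i$.*

*Proof.* Draw $z^i$ at random according to the coefficients, and give the nodes of $X$ their values in $z$. If a customer of $X$ is assigned to $v$, then $y(v)=1$, so $v$ is open with probability one.

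A customer $u\notin X$ is unassigned in $z^i$ with probability
$$\pi=1-\sum_{v\notin X}x(u,v)\ \ge\ \sum_{v\in X}x(u,v).$$
In that event, assign it to $v\in X$ with probability $x(u,v)/\pi$. This is feasible because $x(u,v)>0$ and $v\in X$ imply $y(v)=1$. The resulting random solution has expectation $z$. ∎

**Lemma 3.** *Suppose that $G-X$ has no fork. Every face of $R_p(G)$ obtained by fixing the variables of $X$ to 0–1 values is integral, and one can optimize over it in polynomial time.*

*Proof.* Let $O$ be the set of locations of $X$ fixed to one. A point of the face restricts to a point of $R_{p-|O|}(G-X)$. Integrality follows from Theorem 1 and Lemma 2.

To optimize, first add to $X$, and to $O$, every location outside $X$ to which a customer of $X$ is assigned. If the fixed values violate (2)–(4), the face is empty. Otherwise, for each customer $u\notin X$, let $b(u)$ be the maximum of $0$ and the weights of the arcs from $u$ to $O$. Subtract $b(u)$ from the weights of the arcs leaving $u$ in $G-X$, and solve the problem on $G-X$ with $p-|O|$ facilities. Each customer left unassigned then takes the option that attains $b(u)$. ∎

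### 2.3. Location trees

Let $T$ be a location tree with classes $V_1,V_2$. It has $|V_1|+|V_2|-1$ customers, each with one neighbor in $V_2$. Hence

$$|V_1|-|V_2|=1+\sum_{v\in V_2}(d_T(v)-2). \tag{8}$$

Also, a tree with $\ell\ge2$ leaves satisfies

$$\sum_{v:\,d_T(v)\ge3}(d_T(v)-2)=\ell-2. \tag{9}$$

Given a family of disjoint location trees, set to zero all variables of arcs and locations outside the trees. Impose $x(u,v)=y(v)$ on the arcs of the trees, and make (2) tight for their customers. The resulting face of $P(G)$ is a cube with one coordinate $t\in[0,1]$ per tree, where $y=t$ on $V_1$ and $y=1-t$ on $V_2$. Its extreme points are solutions, so it is also a face of $UFLP'(G)$. We call it the *cube* of the family. Each tree contributes $|V_2|+t(|V_1|-|V_2|)$ to $y(V)$.

**Lemma 4.** *We have $\kappa(G)=1$ if and only if $G$ has no fork. Every location tree has at most $2\kappa(G)$ leaves.*

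*Proof.* A single location has imbalance one, and a fork has imbalance two. If there is no fork, every location tree is a path and has imbalance at most one.

Now let $T$ have at least two locations. Put $\delta=|V_1|-|V_2|$, and let $\ell_i$ be the number of leaves in $V_i$. Deleting the leaves of one class together with their adjacent customers gives a location tree. Thus $\delta+\ell_2\le\kappa(G)$ and $\ell_1-\delta\le\kappa(G)$. Add these inequalities. ∎

The next lemma is the basis of all that follows. Although $G$ may contain many disjoint forks, those centered on one location tree can be destroyed by deleting a few nodes.

**Lemma 5.** *Let $\kappa(G)\le k$ and let $T_0$ be a location tree. There is a set $W$ of at most $18(k-1)$ nodes that meets every fork whose center lies in $T_0$.*

*Proof.* For $k=1$ take $W=\emptyset$. Let $k\ge2$. Among the location trees containing all locations of $T_0$, choose $T$ with the maximum number of leaves. If $T$ is a single location, let $W$ consist of it.

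Otherwise, let $W$ consist of the leaves of $T$ and all nodes within distance two in $T$ of a location of degree at least three. A location of degree $d\ge3$ contributes at most $1+2d\le7(d-2)$ nodes. By Lemma 4 and (9),
$$|W|\le 2k+7(2k-2)\le18(k-1).$$

Suppose that a fork $F$ avoids $W$ and has its center $v$ in $T$. Then $v$ has degree two in $T$. Let $v,s_1,b_1$ and $v,s_2,b_2$ be the two paths of length two in $T$ that start at $v$. In each of the following cases we build a location tree that contains the locations of $T$ and has one more leaf, a contradiction.

*Case 1. Some customer $u\notin\{s_1,s_2\}$ of $F$ lies in $T$.* Let $d$ be the neighbor of $u$ on the path of $T$ from $u$ to $v$. Then $d$ is an inner node of this path. Since $u\notin W$, it has degree exactly two. Replace the arc $(u,d)$ by $(u,v)$. The result is a location tree in which $d$ is a new leaf, and no leaf is lost.

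*Case 2. No customer of $F$ other than $s_1,s_2$ lies in $T$.* The three arcs of $F$ not incident to $v$ form a matching. Use it to augment the matching $\{(s_1,b_1),(s_2,b_2)\}$ along an alternating path. We obtain a matching of size three that covers $s_1,s_2,b_1,b_2$, one further customer $u$ of $F$, and one further location $a\ne v$ of $F$. All three customers are adjacent to $v$, and $u\notin T$.

Write this matching as $(s_1',b_1),(s_2',b_2),(s,a)$. Replace each path $v,s_i,b_i$ of $T$ by $v,s_i',b_i$. The new location tree $T'$ does not contain $s$. It has the same locations as $T$, with the same degrees and mutual distances.

If $a\notin T'$, add the path $v,s,a$. Then $a$ is a new leaf.

If $a\in T'$, let $a,e,d$ be the first three nodes of the path of $T'$ from $a$ to $v$. Since $a\notin\{b_1,b_2\}$, we have $d\ne v$. Since $a\notin W$, the degree of $d$ is exactly two. Delete $e$ and add the path $v,s,a$. The degree of $a$ is unchanged, and $d$ is a new leaf. ∎

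### 2.4. Two results on disjoint paths

**Theorem 6** (see [20]). *Let $T$ be a node set of a directed graph. The node sets $S$ that can be joined to $T$ by $|S|$ disjoint directed paths are the independent sets of a matroid.*

A *$T$-path* is a path whose two distinct ends, and no other nodes, belong to $T$.

**Theorem 7** (see [10]). *Let $S,T$ be disjoint node sets of a graph and let $q\ge1$. Either there are $q$ disjoint $T$-paths that each meet $S$, or some set of at most $2q-2$ nodes meets all such paths.*

This is the theorem on nonzero paths in group-labelled graphs, applied with a separate generator of order two on each edge incident to $S$ and the label zero elsewhere.

## 3. The characterization of $UFLP'(G)$

For a polytope $K\subseteq P(G)$ define

$$N(K)=\bigcap_{w\in U\cup V}\operatorname{conv}\{z\in K: z\text{ is integral at }w\}.$$

This is the lift-and-project closure of [7], except that the variables of a customer are treated in a single disjunction. It is contained in $K$ and contains every solution in $K$. Each convex hull is that of a union of $O(n)$ faces of $K$. By Balas' formulation [6], $N^t(K)$ is therefore the projection of an explicit system made of $n^{O(t)}$ scaled copies of the system of $K$.

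Let $\rho(G)$ be the least $t$ such that $N^t(R(G))=UFLP'(G)$. Let $h(G)$ be the maximum number of disjoint forks whose centers lie on a common path. A path that contains a location becomes a location tree when any customers at its ends are removed. So Lemma 5 gives
$$h(G)\le18(\kappa(G)-1).$$

**Theorem 8.** *Every bipartite graph satisfies $\rho(G)\le26\,h(G)^4$. In particular, if $\kappa(G)\le k$, then $UFLP'(G)=N^t(R(G))$ for $t=26\,(18(k-1))^4$.*

We prove it in subsection 3.3, after two lemmas.

### 3.1. Deleting nodes and splitting into blocks

**Lemma 9.**

(a) *If $G$ has no fork, then $\rho(G)=0$.*

(b) *For every node set $X$, $\rho(G)\le\rho(G-X)+|X|$.*

(c) *$\rho(G)$ is at most the maximum of $\rho(B)$ over the blocks $B$ of $G$.*

*Proof.* Part (a) is in Theorem 1. For the other parts, note that restriction to an induced subgraph $G'$ preserves convex combinations and integrality at nodes of $G'$. By induction on $t$, it maps $N^t(R(G))$ into $N^t(R(G'))$.

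For (b) it suffices to take $X=\{w\}$. Let $t=\rho(G-w)$. A point of $N^{t+1}(R(G))$ is a convex combination of points of $N^t(R(G))$ that are integral at $w$. Their restrictions lie in $UFLP'(G-w)$, so they lie in $UFLP'(G)$ by Lemma 2.

For (c) we use the clique cutset argument of [12]. Let $G=G_1\cup G_2$, where $G_1$ and $G_2$ share at most one node. Suppose that $z\in P(G)$ restricts to a point of $UFLP'(G_i)$ for $i=1,2$, and write each restriction as the expectation of a random solution.

If the shared node is a location, couple the two random solutions so that they agree on it. If it is a customer, couple them so that it is never assigned in both; this is possible by (2). If no node is shared, use any coupling. The union is a random solution of $G$ with expectation $z$. Thus $z\in UFLP'(G)$, and (c) follows by induction on the number of blocks. ∎

### 3.2. Forks in the blocks that meet a path

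**Lemma 10.** *Let $h\ge1$, let $h(G)\le h$, and let $Q$ be a path of $G$. There is a set $X$ of at most $11h^3+7h$ nodes such that every block of $G-X$ that contains a fork has at most one node on $Q$.*

*Proof.* An *ear* is a $T$-path, where $T$ is the node set of $Q$. Call a set $C$ of locations outside $Q$ *linked* if there are $|C|$ disjoint ears, one through each node of $C$. Choose a largest family of disjoint forks whose set $C$ of centers is linked, and put $m=|C|$.

We first show that $m\le h^3$. The ends of each of the $m$ ears bound an interval of $Q$, and these $2m$ ends are distinct. If $h+1$ of the intervals were disjoint, replacing them by their ears would give a path through $h+1$ nodes of $C$, contrary to $h(G)\le h$. So there is a set of at most $h$ arcs of $Q$ such that every interval contains one of them.

If $m>h^3$, one of these arcs lies in at least $h^2+1$ intervals. Its removal splits $Q$ into two subpaths, and the corresponding ears join these subpaths. By the Erdős–Szekeres theorem, $h+1$ of these ears have their ends in the same order, or in opposite orders, on the two subpaths. They are the rungs of a subdivided ladder. A path that zigzags through the rungs contains $h+1$ nodes of $C$, again a contradiction. Hence $m\le h^3$.

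Choose also a maximal family of disjoint forks centered on $Q$. It has at most $h$ members. Let $Y$ be the set of nodes of the forks of both families, so $|Y|\le7m+7h$. Let $S$ be the set of centers of forks of $G-Y$. It is disjoint from $Q$ and from $C$.

We claim that $S$ has no linked subset $C'$ of size $2m+1$. Suppose that it has one. Replace every arc of $G$ by two opposite arcs. For each $v\in C\cup C'$, add a node $v^*$ with arcs to the neighbors of $v$ and with no entering arc. A set $D\subseteq C\cup C'$ is linked exactly when $D\cup D^*$ can be joined to $T$ by disjoint directed paths. Indeed, the paths from $v$ and $v^*$, stopped at their first nodes on $Q$, are the two halves of an ear through $v$.

By Theorem 6, the independent set $C\cup C^*$, of size $2m$, can be extended by $2m+2$ elements of the independent set $C'\cup C'^*$, of size $4m+2$. These elements come from $2m+1$ pairs, so they include a pair $v,v^*$. Then $C\cup\{v\}$ is linked, and $v$ is the center of a fork that avoids $Y$. This contradicts the choice of $m$ and proves the claim.

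By Theorem 7, some set $Y'$ of at most $4m$ nodes meets every ear that meets $S$. Put $X=Y\cup Y'$. Then $|X|\le 11h^3+7h$.

Suppose that a block $B$ of $G-X$ contains a fork with center $v$ and two nodes of $Q$. Then $v\in S$ and $B$ is twoconnected. By Menger's theorem, $B$ has two paths from $v$ to $Q$ that share only $v$ and meet $Q$ only at their ends. They form an ear through $v$ that avoids $Y'$, which is impossible. ∎

### 3.3. The proof of Theorem 8

Let $h=h(G)$. By Lemma 9(a) we may assume $h\ge1$. Put $g=11h^3+7h+8$. We prove the following by induction on $j\ge1$.

*Claim. If $B$ is a twoconnected induced subgraph of $G$ with $\rho(B)>(j-1)g$, then every node $a$ of $B$ is an end of a path of $B$ that contains the centers of $j$ disjoint forks of $B$.*

If $j=1$, then $B$ has a fork by Lemma 9(a), and we take a path from $a$ to its center.

Assume the claim for $j$, and let $\rho(B)>jg$. Choose a fork $F$ of $B$ with center $v$, and a path $Q$ of $B$ from $a$ to $v$. Apply Lemma 10 to $B$ and $Q$ to obtain $X$ with $|X|\le g-8$. By Lemma 9, some block $B'$ of $B-X$ satisfies
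$$\rho(B')>(j-1)g+8.$$
It contains a fork, so it has at most one node on $Q$. Delete from $B'$ the at most eight nodes that lie in $Q\cup F$. By Lemma 9 again, what remains has a block $B''$ with $\rho(B'')>(j-1)g$. This block contains a fork, so it is twoconnected. It is disjoint from $Q\cup F$.

Take two paths of $B$ from $v$ to $B''$ that share only $v$ and meet $B''$ only at their ends. Start at $a$ and follow $Q$ until it first meets one of these paths. Follow that path back to $v$, and then follow the other path to its end $a'\in B''$. This gives a path from $a$ through $v$ that meets $B''$ only in $a'$.

Continue it with the path of $B''$ that starts at $a'$ and is given by the induction hypothesis. The $j$ forks of $B''$ and the fork $F$ are disjoint, and their centers lie on the resulting path. The claim is proved.

Taking $j=h+1$ shows that every twoconnected block of $G$ has $\rho\le hg$. The other blocks have no fork. Lemma 9 now gives $\rho(G)\le hg\le26h^4$. ∎

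## 4. The intersection property of order $k$ and the characterization of $pMP'(G)$

### 4.1. The denominators

The *jump* of a vector is the sum of its $y$-coordinates.

**Lemma 11.** *Let $z,z'$ be distinct solutions. Then $z'-z=d_1+\dots+d_m$ for nonzero vectors $d_i$ with disjoint supports, called pieces, that have the following properties.*

(a) *For every $I\subseteq\{1,\dots,m\}$, the vector $z+d_I$ is a solution, where $d_I=\sum_{i\in I}d_i$.*

(b) *The locations in the support of $d_i$, if there are any, are those of a location tree. The jump of $d_i$ has absolute value at most $\kappa(G)$.*

*Proof.* Let $D$ be the set of locations that are open in exactly one of $z,z'$. Form a multigraph on $D$ with an edge $vv'$ for each customer that is assigned to $v\in D$ in $z$ and to $v'\in D$ in $z'$.

For each component, form a group consisting of its locations and the customers assigned to one of them in $z$ or in $z'$. Every other customer whose variables differ in $z$ and $z'$ forms a group by itself. The groups partition the nodes whose variables differ. Let $d_i$ equal $z'-z$ on the variables of the $i$th group and zero elsewhere.

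In $z+d_I$, each customer behaves as in $z$ or as in $z'$. Its location, if it has one, is either open in both solutions or belongs to the customer's own group. In both cases this location is open in $z+d_I$. This proves (a).

Each edge of the multigraph joins a location open only in $z$ to one open only in $z'$, and distinct edges come from distinct customers. A spanning tree of a component therefore gives a location tree whose imbalance is the absolute value of the jump. This proves (b). ∎

**Theorem 12.** *For every bipartite graph $G$, the largest denominator of an extreme point of $Q_p(G)$, over all integers $p$, equals $\kappa(G)$.*

*Proof.* A fractional extreme point of $Q_p(G)$ is the point where an edge $[z,z']$ of $UFLP'(G)$ crosses the hyperplane (6). The vector $z'-z$ has only one piece. Otherwise $z+d_1$ and $z'-d_1$ would be two other solutions with the same midpoint as $z$ and $z'$.

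So the jump $j$ of $z'-z$ satisfies $0<|j|\le\kappa(G)$. The crossing point is $z+(q/j)(z'-z)$ for an integer $q$, and its denominator is at most $\kappa(G)$.

Conversely, if $\kappa(G)=1$, the origin attains the bound. Otherwise take a location tree with $|V_1|-|V_2|=\kappa(G)$. Its cube is an edge of $UFLP'(G)$. For $p=|V_2|+1$ this edge crosses (6) at $t=1/\kappa(G)$. The crossing point is an extreme point of $Q_p(G)$ with denominator $\kappa(G)$. ∎

### 4.2. The description of $pMP'(G)$

For a node set $W$, let $Z(W)$ be the set of centers of forks of $G-W$. Let $\bar z=(\bar x,\bar y)$ be a solution. A *cell of order $r$ at $\bar z$* is a face of $R_p(G)$ obtained as follows.

1. Choose a set $W$ of at most $r$ nodes, and fix the variables of $W$ to arbitrary 0–1 values.
2. Impose $y(v)=\bar y(v)$ for every $v\in Z(W)$.

A cell need not contain $\bar z$. The graph $G-(W\cup Z(W))$ has no fork. By Lemma 3, every cell is integral, and hence is contained in $pMP'(G)$. There are $n^{O(r)}$ nonempty cells of order $r$ at $\bar z$.

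The following bound is classical [19]; we include the short proof.

**Lemma 13.** *Suppose that $m$ integers of absolute value at most $k$, where $k\ge1$, sum to zero, and that no proper nonempty subfamily sums to zero. Then $m\le2k$.*

*Proof.* Assume $m\ge2$, so that no term is zero. Order the terms by taking a positive one when the current partial sum is nonpositive, and a negative one otherwise. Such a term is available because the total is zero. All partial sums lie in $\{1-k,\dots,k\}$. The $m$ partial sums of lengths $0,\dots,m-1$ are distinct, by minimality. ∎

**Lemma 14.** *Let $\kappa(G)\le k$. Let $z,z'$ be solutions such that $z'$ opens $p$ facilities and $z'-z$ has at most $2k$ pieces. Then $z'$ lies in a cell of $R_p(G)$ of order $36k(k-1)$ at $z$.*

*Proof.* Apply Lemma 5 to each location tree given by Lemma 11(b), and let $W$ be the union of the sets obtained. Then $|W|\le 2k\cdot18(k-1)$.

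If $z$ and $z'$ differ at a location $v$, every fork centered at $v$ meets $W$, so $v\notin Z(W)$. Thus $z$ and $z'$ agree on $Z(W)$. Fixing the variables of $W$ to their values in $z'$ gives the required cell. ∎

We can now state our main result.

**Theorem 15.** *Let $\kappa(G)\le k$ and $0\le p\le|V|$. For each extreme point $z$ of $pMP'(G)$, let $C(z)$ be the union of the cells of $R_p(G)$ of order $36k(k-1)$ at $z$. Then $C(z)$ is contained in $pMP'(G)$ and contains every extreme point adjacent to $z$. Consequently,*

$$pMP'(G)=\bigcap_z\Big(z+\operatorname{cone}\big(C(z)-z\big)\Big). \tag{10}$$

*An inequality that is tight at $z$ is valid for $pMP'(G)$ if and only if, for each of these cells, it is implied by (2)–(4), (6), (7), and the equations of the cell.*

*Proof.* We have already seen that $C(z)\subseteq pMP'(G)$. Let $z'$ be adjacent to $z$ in $pMP'(G)$. The jumps of the pieces of $z'-z$ sum to zero.

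Suppose that a proper nonempty set $I$ of pieces has total jump zero. By Lemma 11(a), $z+d_I$ and $z'-d_I$ are solutions with $p$ facilities. They differ from $z$ and $z'$ and have the same midpoint, which contradicts adjacency. So Lemma 13 applies, and there are at most $2k$ pieces. By Lemma 14, $z'\in C(z)$.

The cone of a polytope at an extreme point is generated by the directions to the adjacent extreme points. Hence $\operatorname{cone}(C(z)-z)$ is the cone of $pMP'(G)$ at $z$. This gives the last assertion. It also gives (10), since a polytope is the intersection of its cones translated to the corresponding extreme points. ∎

When $k=1$, both $W$ and $Z(W)$ are empty, so $C(z)=R_p(G)$ for every $z$. This is the description in [5].

### 4.3. Two lower bounds

**Proposition 16.** *For every $k\ge2$ there are a graph $G$ with $\kappa(G)=k$, an integer $p$, and an extreme point $z$ of $pMP'(G)$ at which the cells of order less than $(k-1)^2$ do not generate the cone of $pMP'(G)$.*

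*Proof.* For $j\ge1$, let $T_j$ be a location tree of maximum degree at most three, with all leaves in $V_1$. Let it have exactly $j-1$ locations of degree three, all in $V_2$ and at mutual distance at least eight. By (8), $T_j$ has imbalance $j$ and $\kappa(T_j)=j$. It contains $j-1$ disjoint forks.

Let $G$ consist of $k-1$ copies of $T_k$ and $k$ copies of $T_{k-1}$. On the cube of this family,
$$y(V)=q+k\sum_{i=1}^{k-1}t_i+(k-1)\sum_{i=1}^{k}t_i'$$
for a constant $q$. Take $p=q+k(k-1)$. Since $k$ and $k-1$ are coprime, exactly two extreme points of the cube satisfy (6). They are the point $z$ with $t=\mathbf 1$, $t'=\mathbf 0$, and the point $z'$ with $t=\mathbf 0$, $t'=\mathbf 1$. So $[z,z']$ is an edge of $pMP'(G)$.

If a family of cells generates the cone at $z$, one of them contains a point of this edge other than $z$. That point differs from $z$ at every location, so the cell has $Z(W)=\emptyset$. Then $W$ meets every fork, and $|W|\ge(k-1)^2$. ∎

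The next result is a quantitative form of the theorem of [5], which is the case $\nu=0$. Its lower bound uses a parity knapsack in the manner of Jeroslow [21].

**Theorem 17.** *Let $\nu$ be the maximum number of disjoint forks of a bipartite graph $G$. Let $\rho'$ be the least $t$ such that $N^t(R_p(G))=pMP'(G)$ for every integer $p$. Then*
$$\lceil\nu/2\rceil\le\rho'\le7\nu .$$

*Proof.* Let $X$ be the set of the $7\nu$ nodes of a maximum family of disjoint forks. Then $G-X$ has no fork. Decompose a point of $N^{7\nu}(R_p(G))$ successively at the nodes of $X$. A coordinate equal to 0 or 1 keeps its value in later decompositions. So the point is a convex combination of points of $R_p(G)$ that are integral at all nodes of $X$. These lie in $pMP'(G)$ by Lemma 3.

For the lower bound let $\nu\ge1$, and put $q=\lfloor(\nu-1)/2\rfloor$ and $p=\nu+2q+1$. On the cube of the $\nu$ forks, with the centers in the classes $V_2$, equation (6) reads
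$$\sum_i t_i=q+\tfrac12 .$$
The points of the cube that satisfy it lie in $R_p(G)$. None lies in $pMP'(G)$, because the cube is a face of $UFLP'(G)$ and none of its extreme points satisfies the equation.

For $0\le s\le q$, call such a point an *$s$-point* if $s$ of its coordinates $t_i$ are in $\{0,1\}$ and the others have a common value $\theta$. Any choice of the $s$ integral coordinates gives $0<\theta<1$, since $s<q+\frac12<\nu-s$.

We show by downward induction on $s$ that every $s$-point lies in $N^{q-s}(R_p(G))$. This is clear for $s=q$. Let $s<q$, and let $t_i$ be a fractional coordinate of an $s$-point. The point is the convex combination, with coefficients $\theta$ and $1-\theta$, of the two $(s+1)$-points obtained by setting $t_i=1$ and $t_i=0$.

Both of these lie in $N^{q-s-1}(R_p(G))$ and are integral at every node of the $i$th fork. By convexity the $s$-point also lies in $N^{q-s-1}(R_p(G))$, and it is integral at every node outside the forks with a fractional coordinate. Hence it lies in $N^{q-s}(R_p(G))$.

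Taking $s=0$ gives $\rho'\ge q+1=\lceil\nu/2\rceil$. ∎

A disjoint union of forks has $\kappa=2$. Thus Theorem 8 has no analogue for $pMP'(G)$ with a number of rounds depending only on $\kappa(G)$.

## 5. A polynomial algorithm

**Theorem 18.** *Let $k$ be fixed. On graphs with $\kappa(G)\le k$, the problems $p$MP′, UFLP′, $p$MP, and UFLP can be solved in polynomial time for arbitrary rational weights. The algorithm solves $n^{O(k^2)}$ instances of $p$MP′ on graphs with no fork. Separation over the four polytopes also takes polynomial time.*

### 5.1. Solving the problem $p$MP′

The following algorithm treats all values of $p$ in one run.

*Step 1.* Put $z_0=0$.

*Step 2.* For $p=1,\dots,|V|$, use Lemma 3 to optimize (1) over every cell of $R_p(G)$ of order $36k(k-1)$ at $z_{p-1}$. Let $z_p$ be the best solution found.

We show by induction that $z_p$ is optimal among the solutions with $p$ facilities. This holds for $p=0$. Suppose that $z=z_{p-1}$ is optimal. Among the optimal solutions with $p$ facilities, choose $z'$ at minimum Hamming distance from $z$. The jumps of the $m$ pieces of $z'-z$ sum to one.

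No nonempty set $I$ of pieces has total jump zero. Otherwise $z+d_I$ is a solution with $p-1$ facilities, so the weight of $d_I$ is nonpositive. Then $z'-d_I$ is an optimal solution with $p$ facilities that is closer to $z$.

Append the integer $-1$ to the list of jumps. The new list sums to zero. No proper nonempty subfamily does, since either it or its complement would omit the appended term. Lemma 13 gives $m+1\le2k$. By Lemma 14, $z'$ lies in one of the cells examined in Step 2. Hence $z_p$ is optimal.

There are $n^{O(k^2)}$ cells in total. Each can be constructed in polynomial time, because a fork has seven nodes.

### 5.2. Solving the problems UFLP′, UFLP, and $p$MP

For UFLP′ take the best of $z_0,\dots,z_{|V|}$.

For UFLP and $p$MP, add to every arc weight a constant larger than twice the sum of the absolute values of all weights, and solve the prize-collecting problem. An optimal solution then assigns as many customers as possible, and has maximum original weight subject to this. If it leaves a customer unassigned, the original problem is infeasible.

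Polynomial separation follows from the equivalence of optimization and separation [17]. This completes the proof of Theorem 18. ∎

*Remark 19.* The bound on $\kappa(G)$ need not be taken on trust. For fixed $k$ one can test in polynomial time whether there is a location tree with $2k+1$ leaves. Enumerate its shape and its at most $4k$ locations of degree different from two, and apply the disjoint paths algorithm of [22]. If such a tree exists, then $\kappa(G)>k$ by Lemma 4. If not, (8) and (9) give $\kappa(G)\le2k-1$, and the algorithm can be run with that bound.

## 6. Final remarks

The parameter $\kappa(G)$ measures exactly how fractional the cardinality equation can make the facility location polytope. When it is bounded, inequalities (7) still describe both polytopes after branching on boundedly many nodes: globally for $UFLP'(G)$, and at each extreme point for $pMP'(G)$.

Three questions remain open. We do not have a list of the facets of $pMP'(G)$ in the original variables, even for $\kappa=2$. We do not know whether the degree of the polynomial in Theorem 18 can be made independent of $k$. Finally, the face defined by equality in (2) can have smaller denominators than $UFLP'(G)$. We do not know whether a bound on its denominators alone makes $p$MP polynomial.
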